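\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On the topology of control sets of linear control systems on solvable Lie groups and their homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

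\begin{abstract}
In this article, we study the topology of control sets with nonempty interior, for linear control systems that satisfy the Lie algebra rank condition on a connected solvable Lie group or on one of its homogeneous spaces. On the group, the interior of such a control set is diffeomorphic to the state space. On a homogeneous space, it still has the fundamental group of the state space. On the other hand, every compact, simply connected polyhedron in $\R^k$ is a retract of the control set, and of its interior, for a one-input system on a homogeneous space diffeomorphic to $\R^{k+8}$. Hence, on simply connected homogeneous spaces, the compact polyhedra that occur as retracts of these interiors are exactly the simply connected ones.
\end{abstract}

\section{Introduction}

Linear control systems on Lie groups were defined by Ayala and Tirao \cite{AT} as an extension of the systems $\dot x=Ax+Bu$. Their projections to homogeneous spaces matter as much as the systems themselves: by a theorem of Jouan \cite{Jo}, they serve as models for the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

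When the controls are bounded, the dynamics is organized by the control sets. Those with nonempty interior have been studied on solvable groups with regard to existence, uniqueness, boundedness, openness and closedness. This was first done assuming that the identity is an interior point \cite{ADZ, DS1}, and recently without that assumption \cite{DS2, DS3}. In dimension three, Da Silva, Grama and Otero Robles \cite{DGO} described them for one-input systems on the nonnilpotent groups. They obtained cylinders, such as $\R\times\mathcal{C}$ or $\mathcal{C}\times S^1$, over a control set $\mathcal{C}$ of a system induced on a two-dimensional homogeneous space.

These cylinders suggest a question that, to our knowledge, has not been considered: {\it can a control set have holes that the state space does not have?} For $\dot x=Ax+Bu$ it cannot, because the control set is convex. On a solvable group or on one of its homogeneous spaces there is no convexity to use.

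We answer the question, under the Lie algebra rank condition, for control sets $D$ with nonempty interior. On a solvable group, and on the homogeneous spaces used in \cite{DGO} for nilrank two, $\inner D$ is a cylinder diffeomorphic to the state space (Theorem \ref{cylinder} and Corollary \ref{groups}). On an arbitrary homogeneous space $M$ of a solvable group, the inclusion of $\inner D$ in $M$ induces an isomorphism of fundamental groups (Theorem \ref{pi1}). Moreover, $\inner D$ is the intersection of a positive and a negative orbit, and each of them has the homotopy type of $M$. One would therefore expect $\inner D$ to have that homotopy type too. Our main result, Theorem \ref{main}, shows that this fails already for one-input systems with $M=\R^n$: every compact, simply connected polyhedron is a retract of some $\inner D$. This gives an obstruction to feedback stabilization that cannot be seen in the homotopy type of the set of points controllable to the target.

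The closest earlier results are the following. Da Silva \cite{DS1, DS3} proved that open orbits of a linear system on a solvable group contain cosets of the dynamical subgroups. Proposition \ref{orbits} extends this to homogeneous spaces, and for groups our first theorem is a short step from his result. That step follows Wilson's treatment of domains of attraction \cite{Wi}. For semisimple groups, the homotopy type of Lie semigroups was found by San Martin and Santana \cite{SS}. Homotopies through trajectories of general systems were studied in \cite{CKS, CSS}. Our examples are hyperbolic, and we describe their control sets by bounded solutions, in the spirit of \cite{CD, CSaSe}. Approximating a system by linear filters and polynomials is an idea familiar from the work of Boyd and Chua \cite{BC}.

The article has four further sections. In Section 2, we fix the class of systems and describe the orbits of a point in the interior of a control set. In Section 3, we treat systems with nilpotent isotropy, which include the linear systems on solvable groups. In Section 4, we compute the fundamental group. In Section 5, we construct the one-input systems whose control sets retract onto a given polyhedron.

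\section{Preliminaries}

In this section, we collect the facts about control sets and solvable groups that are used throughout. Simply connected spaces are understood to be connected.

\subsection{Solvable systems and control sets}

\begin{definition}
Let $L$ be a simply connected solvable Lie group acting transitively on a manifold $M$. Let $A_0,\ldots,A_m$ generate its Lie algebra, and put $f_i(x)=\frac{d}{dt}\big|_{t=0}\exp(tA_i)x$. We call
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad u\in\Omega,$$
a solvable system. Here $\Omega\subset\R^m$ is compact and convex, $0\in\inner\Omega$, and the controls are piecewise constant.
\end{definition}

A solvable system satisfies the Lie algebra rank condition (LARC). The main examples are the following. Let $G$ be a connected solvable Lie group. A {\it linear control system} (LCS) on $G$ has left-invariant control vector fields and a drift whose flow $\varphi_t$ consists of automorphisms. It induces a system, also called a LCS, on $G_1\backslash G$ for each closed $\varphi$-invariant subgroup $G_1$. The vector fields of this system come from the action
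\begin{equation}\label{action}
(a,t)\cdot G_1b=G_1\varphi_t(b)a^{-1}
\end{equation}
of the solvable group $G\rtimes\R$. Under the LARC, the connected subgroup that they generate is transitive. Taking its universal cover as $L$, we see that the LCS is a solvable system.

We write $\OC^+(x)$ for the set of points reachable from $x$, and $\OC^-(x)$ for the set of points that can be steered to $x$. A {\it control set} is a set $D$ that is maximal with two properties: from each of its points some forward trajectory remains in $D$, and $D\subset\overline{\OC^+(x)}$ for all $x\in D$. We use the following consequences of the LARC \cite[Section 3.2]{CK}. A point $x$ is interior to a control set $D$ if and only if $x\in\inner\OC^+(x)$. In that case $D=\overline{\OC^+(x)}\cap\OC^-(x)$, the interior of $D$ is dense in $D$, and any two interior points can be steered to each other.

The solutions of a solvable system are $t\mapsto s_tx$, where $s_t$ is a product of exponentials in $L$ determined by the control. The elements $s_t$ with $t>0$ form a semigroup. Its interior $S$ is dense in it, because the $A_i$ generate the Lie algebra \cite[Chapter 3]{Ju}. In particular, $1\in\overline S$. Since $S$ is an open semigroup, we also have $\overline SS\cup S\overline S\subset S$.

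\begin{lemma}\label{return}
Let $D$ be a control set of a solvable system and $x_0\in\inner D$. There exists $g\in S$ with $gx_0=x_0$. Moreover,
$$\OC^+(x_0)=Sx_0,\qquad \OC^-(x_0)=S^{-1}x_0,\qquad \inner D=Sx_0\cap S^{-1}x_0,$$
and every trajectory from a point of $Sx_0$ to a point of $S^{-1}x_0$ lies in $\inner D$.
\end{lemma}

\begin{proof}
Take $s\in S$ so close to $1$ that $sx_0\in\inner D$, and steer $sx_0$ back to $x_0$. This gives $g$. Then $\OC^+(x_0)\subset\overline Sgx_0\subset Sx_0$, and the negative orbit is treated in the same way. The open set $Sx_0\cap S^{-1}x_0$ lies in $D$ and contains $\inner D$, so it equals $\inner D$. The last assertion follows from $\overline SS\cup S\overline S\subset S$.
\end{proof}

\subsection{Automorphisms of solvable groups}

Recall that the connected Lie subgroups of a simply connected solvable group $L$ are closed and diffeomorphic to Euclidean spaces. Let $\alpha$ be an automorphism of $L$. The sums of the generalized eigenspaces of $(d\alpha)_1$ for the eigenvalues of modulus $>1$, $=1$ and $<1$ are subalgebras. We denote the corresponding connected subgroups by $L^+$, $L^0$ and $L^-$, and use the same notation for invariant subgroups and quotients. The group $L^0$ normalizes $L^\pm$, and we put $L^{\pm,0}=L^\pm L^0$. As $k\to+\infty$, the maps $\alpha^{k}|_{L^-}$ and $\alpha^{-k}|_{L^+}$ tend to $1$ uniformly on compact sets.

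For flows of automorphisms, both parts of the next lemma go back to \cite{DS1}.

\begin{lemma}\label{decomposition}
It holds:
\begin{enumerate}
\item The product map $L^-\times L^0\times L^+\to L$ is a diffeomorphism, and the same is true for any order of the factors. If $\alpha(a)\in L^0a$, then $a\in L^0$.
\item If $L^-$ is trivial and $U$ is a neighborhood of $1$, then the sets $U_k=U\alpha(U)\cdots\alpha^{k-1}(U)$, $k\geq1$, cover $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the last nontrivial term of the derived series. It is a vector group, and by induction we may assume both statements for $L/V$.

1. The image of $L^\epsilon$ in $L/V$ is simply connected, so $L^\epsilon\cap V$ is connected and equals $V^\epsilon$. Given $a\in L$, lift the three factors of $aV$ to $a_-,a_0,a_+$. The other lifts are $a_-v_-$, $a_0v_0$ and $v_+a_+$, with $v_\epsilon\in V^\epsilon$. Their product
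$$a_-a_0\,(a_0^{-1}v_-a_0)\,v_0v_+\,a_+$$
runs exactly once through $aV$, since $a_0$ normalizes $V^-$. Thus the product map is bijective. It is a local diffeomorphism because $L^-$ and $L^{+,0}$ have complementary Lie algebras. The other orders follow by inversion and by moving $L^0$. Finally, write $a=a_0a_-a_+$. If $\alpha(a)\in L^0a$, uniqueness gives $\alpha(a_\pm)=a_\pm$, and hence $a_\pm=1$.

2. First let $L=V$, with $U$ a ball centered at the origin. The sets $U_k$ are open, convex and increasing. If they did not cover $V$, a nonzero functional $\ell$ would be bounded above on their union, and so $\sum_j\|\ell\circ\alpha^j\|<\infty$. This requires an eigenvalue of modulus $<1$, a contradiction. In general, any element of $L$ belongs to $U_kv$ for some $k$ and some $v\in V$. Since $\alpha^{-k}(v)\in U_l$ for some $l$, that element belongs to $U_k\alpha^k(U_l)=U_{k+l}$.
\end{proof}

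\subsection{The orbits of an interior point}

Until the end of Section 4, we fix a solvable system, a control set $D$ with interior $C\neq\emptyset$, a point $x_0\in C$, and an element $g$ as in Lemma \ref{return}. We denote the isotropy group of $x_0$ by $H$ and take $\alpha(a)=gag^{-1}$. Note that $g\in H\cap L^0$, by Lemma \ref{decomposition}.

Extend periodically a control that produces $g$ in time $T$, and let $g_t$, $t\in\R$, be the corresponding curve in $L$. Then $g_{kT}=g^k$ for all integers $k$.

\begin{proposition}\label{orbits}
There is a neighborhood $U$ of $1$ in $L$ such that
$$UL^{+,0}x_0\subset\OC^+(x_0)\qquad\mbox{and}\qquad UL^{-,0}x_0\subset\OC^-(x_0).$$
Moreover, the inclusions $\OC^\pm(x_0)\subset M$ are homotopy equivalences.
\end{proposition}

\begin{proof}
Choose $U$ with $Ug\subset S$ and $Ug^{-1}\subset S^{-1}$. Let $p\in L^{+,0}$. By Lemma \ref{decomposition} applied to $L^{+,0}$, there is $k$ with $pg^k\in U_kg^k=(Ug)^k\subset S$. Hence $L^{+,0}x_0\subset Sx_0$, and then $UL^{+,0}x_0=UgL^{+,0}x_0\subset Sx_0$.

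A compact subset of $M$ lies in $FL^{+,0}x_0$ for some compact $F\subset L^-$. For large $k$, the element $g^k$ maps it into $\alpha^k(F)L^{+,0}x_0\subset\OC^+(x_0)$. The homotopy $g_t$, $0\leq t\leq kT$, maps $\OC^+(x_0)$ into itself. Therefore the relative homotopy groups of $(M,\OC^+(x_0))$ vanish, and Whitehead's theorem applies. Reversing time gives the statements for $\OC^-(x_0)$.
\end{proof}

\section{Systems with nilpotent isotropy}

In this section, we show that the cylinders of \cite{DGO} are instances of a general fact. We use the Brown--Stallings lemma \cite{Mi}: a manifold in which every compact set lies in an open subset diffeomorphic to $\R^d$ is itself diffeomorphic to $\R^d$.

\begin{theorem}\label{cylinder}
Let $D$ be a control set with nonempty interior of a solvable system whose isotropy group $H$ is nilpotent. Then there is a diffeomorphism
$$M\longrightarrow\R^{d_1}\times\R^{d_2}\times L^0/H$$
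that carries $\inner D$ onto $E_1\times E_2\times L^0/H$, where $E_i$ is an open set diffeomorphic to $\R^{d_i}$. In particular, $\inner D$ is diffeomorphic to $M$.
\end{theorem}

\begin{proof}
Since $g\in H$, the map $h\mapsto\alpha(h)h^{-1}$ sends each term of the lower central series of $H$ into the next one. Descending induction and Lemma \ref{decomposition} give $H\subset L^0$.

By the same lemma, $L$ acts transitively on $L/L^{+,0}\times L/L^{-,0}\simeq L^-\times L^+$ with isotropy $L^0$. Thus $M=L/H$ is a bundle with fiber $L^0/H$ over this product of Euclidean spaces, and such a bundle is trivial. Let $E_1$ be the image of $S$ in $L/L^{+,0}$, and $E_2$ the image of $S^{-1}$ in $L/L^{-,0}$. Proposition \ref{orbits} gives $Sx_0=SL^{+,0}x_0$ and $S^{-1}x_0=S^{-1}L^{-,0}x_0$. Hence $\inner D$ is the preimage of $E_1\times E_2$.

The open set $E_1$ contains the origin and is mapped into itself by $g_t$, $t\geq0$. Also, $g$ acts on $L/L^{+,0}\simeq L^-$ as the contraction $\alpha$. Consequently, the isotopy $g_t$ moves any compact $F\subset E_1$, inside $E_1$, into a small ball about the origin. Cutting off the time-dependent vector field of this isotopy, we obtain a diffeomorphism of $E_1$ that maps $F$ into that ball. By the Brown--Stallings lemma, $E_1$ is diffeomorphic to a Euclidean space. The set $E_2$ is treated by reversing time.
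\end{proof}

\begin{corollary}\label{groups}
Let $G$ be a connected solvable Lie group, and consider a LCS satisfying the LARC on $G_1\backslash G$, where $G_1$ is a closed nilpotent subgroup of singularities of the drift. If a control set has nonempty interior, then this interior is diffeomorphic to $G_1\backslash G$. In particular, this holds on $G$ itself.
\end{corollary}

\begin{proof}
The isotropy group of the action (\ref{action}) at the coset $G_1$ is $G_1\times\R$. Up to conjugation, $H$ is a central extension of one of its subgroups, so $H$ is nilpotent.
\end{proof}

\begin{remark}
The corollary covers the planar systems $\dot v=(A-u\theta)v+u\eta$ of \cite[Section 3]{DGO}. Thus each control set $\mathcal C_I$ found there has an open disc as its interior, whether or not it lifts to a control set of the group.
\end{remark}

\section{The fundamental group of a control set}

In this section, the closed subgroup $H$ is arbitrary. We work in the open set
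$$\widehat C=\{a\in L;\ ax_0\in C\},$$
which is invariant under right multiplication by $H$. We start with two lemmas about loops.

\begin{lemma}\label{generators}
The group $\pi_1(C,x_0)$ is generated by the closed trajectories through $x_0$.
\end{lemma}

\begin{proof}
Consider the connected pointed covering of $C$ associated with the subgroup that these trajectories generate. For $y\in C$, lift a trajectory from $x_0$ to $y$, and call its endpoint $\sigma(y)$. Two such trajectories can be closed by the same trajectory from $y$ to $x_0$, so $\sigma$ is well defined.

By the LARC, for some concatenation of $\dim M$ constant controls, the map from the durations to the endpoint is a local diffeomorphism at some small positive durations \cite[Chapter 3]{Ju}. Hence the points of a nonempty open set $O\subset C$ are reached by trajectories that depend continuously on the endpoint. Appending a fixed control that steers a point of $O$ to $y$, we get the same property near any $y\in C$. Therefore $\sigma$ is a continuous section, and the covering has only one sheet.
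\end{proof}

\begin{lemma}\label{loops}
Every loop in $L^{+,0}\cap\widehat C$ or in $L^{-,0}\cap\widehat C$ is null-homotopic in $\widehat C$.
\end{lemma}

\begin{proof}
Write a loop of the first kind as $p(s)=n(s)l(s)$, with $n(s)\in L^+$ and $l(s)\in L^0$. The trajectory $g_tp(s)x_0$, $-kT\leq t\leq0$, starts in $L^{+,0}x_0\subset\OC^+(x_0)$ and ends in $C$, so it lies in $C$. Thus $p$ is freely homotopic in $\widehat C$ to the loop $\alpha^{-k}(n(s))\,g^{-k}l(s)$. For large $k$, this loop lies in $U^+L^0$, where $U^+\subset U$ is a ball about $1$ in $L^+$. The set $U^+L^0$ is contractible, and it is contained in $\widehat C$ by Proposition \ref{orbits}. The second case is symmetric.
\end{proof}

Next, we find a subset of $C$ that carries the topology of $M$. The group $N=[L,L]$ is simply connected and nilpotent. By \cite[Chapter II]{Ra}, there is a smallest connected closed subgroup $B\subset N$ containing $H\cap N$, and $B/(H\cap N)$ is compact. By minimality, $H$ normalizes $B$. In particular, $\alpha(B)=B$.

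\begin{proposition}\label{core}
The set $\Xi=L^0B$ is contractible, and
$$H\subset BL^0,\qquad \Xi H=\Xi,\qquad \Xi\subset\widehat C.$$
\end{proposition}

\begin{proof}
Lemma \ref{decomposition}, applied to $B$ and to $L$, shows that $\Xi=L^0B^-B^+$ is diffeomorphic to $L^0\times B^-\times B^+$. Hence it is contractible.

Let $h\in H$. Since $\alpha(h)h^{-1}\in H\cap N$, the element $d(c)=\alpha(ch)(ch)^{-1}$ lies in $B$ for each $c\in B$. Let $B=B_1\supset B_2\supset\cdots$ be the lower central series, and suppose that $d(c)=b_0v$ with $b_0\in B^0$ and $v\in B_j$. For $c'\in B_j$,
$$d(c'c)=\alpha(c')\,d(c)\,c'^{-1}\equiv b_0\,v\,\alpha(c')c'^{-1}\pmod{B_{j+1}}.$$
On the vector space $B_j/B_{j+1}$, the map $\alpha-1$ is invertible on the stable and unstable parts. So we can choose $c'$ with $d(c'c)\in B^0B_{j+1}$. After finitely many steps we get $d(c)\in L^0$, and then $ch\in L^0$ by Lemma \ref{decomposition}. This proves $H\subset BL^0$. Taking inverses, $H\subset\Xi$, and so $\Xi H=L^0HB=\Xi$.

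Finally, let $l\in L^0$ and $b\in B$. There is a bounded sequence $b_k\in B$ with $\alpha^{-k}(b)\in b_kH$. Write $b_k=n_kp_k$, with $n_k\in L^-$ and $p_k\in L^{+,0}$. Then $\alpha^k(n_k)\to1$, and for large $k$,
$$lbx_0=\bigl(l\alpha^k(n_k)l^{-1}\bigr)\,l\alpha^k(p_k)\,x_0\in UL^{+,0}x_0\subset\OC^+(x_0).$$
In the same way $lbx_0\in\OC^-(x_0)$, so $lb\in\widehat C$.
\end{proof}

\begin{theorem}\label{pi1}
Let $D$ be a control set with nonempty interior of a solvable system on $M$. Then the inclusion induces an isomorphism $\pi_1(\inner D)\to\pi_1(M)$.
\end{theorem}

\begin{proof}
The maps $\Xi\to\Xi x_0$ and $L\to M$ are principal $H$-bundles with contractible total spaces. Hence the composition
$$\pi_1(\Xi x_0)\longrightarrow\pi_1(C)\longrightarrow\pi_1(M)$$
is an isomorphism, and it suffices to prove that the first arrow is onto. Let $s_tx_0$, $0\leq t\leq1$, be a closed trajectory with rescaled time, so that $s_0=1$ and $s_1=h\in H$. By Lemma \ref{generators}, we only have to deform the path $s_t$ into $\Xi$, within $\widehat C$ and with fixed endpoints.

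Write $s_t=n_tp_t$, with $n_t\in L^-$ and $p_t\in L^{+,0}$, and define
$$a(t,\tau)=s_t\,p_\tau^{-1}p_1,\qquad 0\leq t\leq\tau\leq1.$$
On the three sides of this triangle,
$$a(t,1)=s_t,\qquad a(0,\tau)=p_\tau^{-1}p_1\in L^{+,0},\qquad a(\tau,\tau)=n_\tau n_1^{-1}h\in L^-h.$$
For each $\tau$, the trajectory $t\mapsto a(t,\tau)x_0$ therefore goes from $\OC^+(x_0)$ to $\OC^-(x_0)$. By Lemma \ref{return}, the whole triangle is mapped into $\widehat C$. Thus $s_t$ is homotopic to a path in $L^{+,0}\cap\widehat C$ from $1$ to $p_1$, followed by a path in $(L^-\cap\widehat C)h$ from $p_1$ to $h$.

Since $h\in BL^0\subset B^-L^{+,0}$, we have $n_1\in B^-$ and
$$p_1=n_1^{-1}h\in\Xi\cap L^{+,0}=L^0B^+.$$
So the endpoints of the first path can also be joined in $L^0B^+\subset\Xi$, and those of the second in $B^-h\subset\Xi$. By Lemma \ref{loops}, each path is homotopic in $\widehat C$ to its replacement, concluding the proof.
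\end{proof}

\begin{remark}
Solvability cannot simply be dropped. For $SL(2,\R)$ acting on the projective line, a hyperbolic drift with small controls has control sets that are proper arcs.
\end{remark}

\section{One-input systems with prescribed retracts}

In this section, we show that Theorem \ref{pi1} has no analogue in higher degrees. We first reduce the problem to systems with many inputs and merely continuous coefficients, and then construct such a system for each polyhedron. All norms on Euclidean spaces are maximum norms.

\subsection{Cascades}

\begin{definition}
A cascade is a system on $\R^n$ of the form
$$\dot y_j=c_jy_j+F_j(y_1,\ldots,y_{j-1},\omega),\qquad j=1,\ldots,n,$$
where $c_j\neq0$, the control $\omega$ takes values in a compact convex polytope $\Delta$, and the functions $F_j$ are continuous and are affine in $\omega$.
\end{definition}

We give $L^\infty(\R,\Delta)$ the weak* topology, in which it is compact and metrizable. For each $\omega$ in this space, there is exactly one solution $y(\cdot,\omega)$ bounded on $\R$. It is given recursively by
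$$y_j(t,\omega)=\int_\R\chi_j(t-s)\,F_j\bigl(y_1(s,\omega),\ldots,y_{j-1}(s,\omega),\omega(s)\bigr)\,ds,$$
where $\chi_j(t)=\rme^{c_jt}\mathbf 1_{t>0}$ if $c_j<0$, and $\chi_j(t)=-\rme^{c_jt}\mathbf 1_{t<0}$ if $c_j>0$. Since $\|\chi_j\|_{L^1}=1/|c_j|$, these solutions are uniformly bounded.

Moreover, $y(t,\omega)$ is continuous in $\omega$. Indeed, suppose that $\omega_\nu\to\omega$ and that the first $j-1$ coordinates converge pointwise. The integrand is affine in $\omega_\nu(s)$, and its coefficients converge in $L^1$ by dominated convergence. Hence the $j$-th coordinate converges too. It follows that
$$\BC=\{y(0,\omega);\ \omega\in L^\infty(\R,\Delta)\}$$
is compact. We call it the {\it bounded set} of the cascade.

\begin{lemma}\label{polynomial}
Consider a cascade on $\R^{1+n}$ of the form
\begin{equation}\label{oneinput}
\dot\zeta=\Lambda(u-\zeta),\qquad \dot y_j=c_jy_j+P_j(\zeta,y_1,\ldots,y_{j-1}),\qquad u\in[-1,1],
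\end{equation}
with $\Lambda>0$ and polynomials $P_j$. It is a LCS on a homogeneous space of a nilpotent Lie group. If it satisfies the LARC and $\inner\BC\neq\emptyset$, then it has a unique control set $D$ with nonempty interior, and $\inner\BC\subset D\subset\BC$.
\end{lemma}

\begin{proof}
Put $y_0=\zeta$. The drift has exactly one zero, which we translate to the origin. Choose recursively positive integer weights for the variables, so that the weight of $y_j$ exceeds the weighted degree of $P_j$. Let $G$ be the group of maps $y_j\mapsto y_j+p_j(y_0,\ldots,y_{j-1})$, $0\leq j\leq n$, where each polynomial $p_j$ has weighted degree smaller than the weight of $y_j$. It is a connected nilpotent Lie group, and it contains the translations.

The control vector field belongs to the Lie algebra of $G$, and the drift is the sum of a diagonal linear field and an element of that algebra. Hence conjugation by the flow of the drift is a flow of automorphisms of $G$. It preserves the isotropy group $G_1$ of the origin. The map $G_1a\mapsto a^{-1}(0)$ then identifies (\ref{oneinput}) with a LCS on $G_1\backslash G$.

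Now let $p,q\in\inner\BC$. As $1\in\overline S$, the open sets $Sp$ and $S^{-1}q$ meet $\BC$. By density, they contain the values at time $0$ of the bounded solutions for piecewise constant controls $u$ and $u'$, respectively. Use the control $u(t)$ for $t<R$, and $u'(t-2R)$ for $t\geq R$. By continuity, for large $R$ its bounded solution lies in $Sp$ at time $0$ and in $S^{-1}q$ at time $2R$. Thus $q\in Sp$, and $\inner\BC$ is contained in one control set. Conversely, interior points of any control set lie on periodic trajectories, and hence in $\BC$. This gives uniqueness, and also $D\subset\overline{\inner D}\subset\BC$.
\end{proof}

\subsection{Reduction to one input}

\begin{proposition}\label{reduction}
Let $\BC\subset\R^n$ be the bounded set of a cascade, and let $O\supset\BC$ be open. There is a system of the form (\ref{oneinput}) that satisfies the LARC and has a unique control set $D$ with nonempty interior, such that $D$ is bounded and
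$$\{0\}\times\BC\subset\inner D,\qquad \overline D\subset[-1,1]\times O.$$
\end{proposition}

\begin{proof}
The proof has four steps.

\medskip\noindent{\bf Step 1:} Adding small controls.

Add a new control $e\in[-1,1]^n$ to the right-hand side of the cascade, and let $Y(\omega,e)$ be the value at time $0$ of the bounded solution. By continuity and compactness, there is $\eta\in(0,1/2)$ such that $Y(\omega,e)\in O$ whenever $\|e\|_\infty\leq2\eta$. Put $\Delta'=\Delta\times[-\eta,\eta]^n$.

Let $y$ be the bounded solution for $(\omega,0)$, and let $h\in\R^n$. Then $y+h$ is the bounded solution for $(\omega,e_h)$, where
$$(e_h)_j=-c_jh_j+F_j(y,\omega)-F_j(y+h,\omega).$$
The map $h\mapsto e_h$ is continuous. By uniform continuity, there is $\rho\in(0,1]$, independent of $\omega$, such that
\begin{equation}\label{shift}
\|e_h\|_\infty\leq\eta\quad\mbox{and}\quad Y(\omega,e_h)=Y(\omega,0)+h,\qquad |h|\leq\rho.
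\end{equation}

\noindent{\bf Step 2:} The polynomial systems $\Sigma_\nu$.

Choose a continuous curve $\kappa=(\kappa',\kappa''):[-1,1]\to\Delta'$ and numbers $u^1,\ldots,u^\ell$ such that $\kappa(u^1),\ldots,\kappa(u^\ell)$ are the vertices of $\Delta'$. Define recursively
$$R_j=\bigl(2\eta+\max|F_j|\bigr)/|c_j|,$$
the maximum being taken over $\omega\in\Delta$ and $|y_i|\leq R_i$, $i<j$. For $\nu\geq1$, choose polynomials $P_j(\zeta,y_1,\ldots,y_{j-1})$ with
$$\bigl|P_j-F_j(y,\kappa'(\zeta))-\kappa''_j(\zeta)\bigr|<\eta/\nu\qquad\mbox{for } |\zeta|\leq1,\ |y_i|\leq R_i.$$
Let $d\geq1$ bound their degrees, and add to $P_j$ a nonzero multiple of $\zeta^{d+j}$ that is small enough to preserve the inequality. We denote by $\Sigma_\nu$ the resulting system (\ref{oneinput}) with $\Lambda=\nu^2$.

Bracketing the drift $d+j$ times with $\partial_\zeta$ gives a nonzero constant multiple of $\partial_{y_j}$, plus terms in $\partial_{y_i}$ with $i>j$. Hence $\Sigma_\nu$ satisfies the LARC.

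A bounded solution $(\zeta,y)$ of $\Sigma_\nu$ has $|\zeta|\leq1$ and, by induction on $j$, also $|y_j|\leq R_j$. Consequently,
\begin{equation}\label{absorb}
y(0)=Y\bigl(\kappa(\zeta)+(0,\tilde e)\bigr)\quad\mbox{for some $\tilde e$ with}\quad\|\tilde e\|_\infty\leq\eta/\nu.
\end{equation}
In particular, the bounded set $\BC_\nu$ of $\Sigma_\nu$ lies in $[-1,1]\times O$.

\medskip\noindent{\bf Step 3:} Pulse-width modulation.

Triangulating $\Delta'$ without new vertices, we obtain continuous functions $\theta_i:\Delta'\to[0,1]$ with $\sum_i\theta_i(v)=1$ and $\sum_i\theta_i(v)\kappa(u^i)=v$. Given $\zeta_0\in[-1,1]$ and $\omega'\in L^\infty(\R,\Delta')$, we define a control $u$ on each interval $[l/\nu,(l+1)/\nu)$, $l\in\mathbb Z$. For $l=-1$, put $u=\zeta_0$. For $l\neq-1$, let $v$ be the mean of $\omega'$ on the interval, and let $u$ take the values $u^1,\ldots,u^\ell$ in turn, during the fractions $\theta_1(v),\ldots,\theta_\ell(v)$ of the interval.

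Let $Y_\nu(\zeta_0,\omega')\in\BC_\nu$ be the value at time $0$ of the bounded solution of $\Sigma_\nu$ for $u$. The map $Y_\nu$ is continuous. We claim that
\begin{equation}\label{uniform}
Y_\nu(\zeta_0,\omega')\longrightarrow(\zeta_0,Y(\omega'))\quad\mbox{uniformly as }\nu\to\infty.
\end{equation}

For the first coordinate, $|\zeta(0)-\zeta_0|\leq2\rme^{-\nu}$. Next,
$$\zeta(t)=\int_0^\infty\nu^2\rme^{-\nu^2s}u(t-s)\,ds.$$
Since $u$ has $O(\nu)$ jumps per unit time, the $L^1$ norm of $u(\cdot-s)-u$ on a unit interval is $O(\nu s)$. So the $L^1$ norm of $\zeta-u$ there is $O(1/\nu)$. Now let the data vary with $\nu$, with $\omega'_\nu\to\omega'$. Then $\kappa(\zeta)-\kappa(u)\to0$ locally in $L^1$. The functions $\kappa(u)$ and $\omega'_\nu$ have the same mean on all the intervals but one, so their difference tends to $0$ weak*. Thus $\kappa(\zeta)\to\omega'$, and (\ref{absorb}) gives $y(0)\to Y(\omega')$. By compactness, this proves (\ref{uniform}).

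\medskip\noindent{\bf Step 4:} Conclusion.

Fix $\nu$ so that the error in (\ref{uniform}) is at most $\rho/2$, and let $p=Y(\omega,0)\in\BC$. By (\ref{shift}), the continuous map
$$(\zeta_0,h)\in[-\rho,\rho]^{1+n}\longmapsto Y_\nu\bigl(\zeta_0,(\omega,e_h)\bigr)-(0,p)$$
differs from the identity by at most $\rho/2$. By Brouwer's theorem, its image contains $[-\rho/2,\rho/2]^{1+n}$. Hence $(0,p)\in\inner\BC_\nu$, and Lemma \ref{polynomial} finishes the proof.
\end{proof}

\subsection{A lemma on simply connected polyhedra}

The next lemma is the only place in the construction where simple connectivity is used. Its two parameters $a$ and $b$ will be supplied by the past and by the future of the control. The map $\Phi$ can be contracted if either parameter is known, but it depends on them only through two plane curves with self-intersections.

\begin{lemma}\label{topological}
Let $X=[-1,1]^k$, let $K\subset\inner X$ be a compact, simply connected polyhedron, and let $o\in K$. There exist intervals $I=[-p,p]$ and $J=[-q,q]$, continuous maps $W,Z:\R^k\times\R\to\R^2$, and a continuous map $\Phi:\TC\to K$ on the compact set
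$$\TC=\{(x,W(x,a),Z(x,b));\ x\in X,\ a\in I,\ b\in J\},$$
such that:
\begin{enumerate}
\item $\Phi(x,W(x,a),Z(x,b))=o$ if $a=0$, or $b=0$, or $x\in\partial X$;
\item for every $x\in K$, we have $(x,0,0)\in\TC$ and $\Phi(x,0,0)=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varrho$ be a retraction of a neighborhood of $K$ onto $K$. Together with Tietze's theorem, it shows that a continuous map into $K$, defined on a closed subset of a metric space, extends to a neighborhood of that subset. Put $\psi(t)=\max\{0,1-2|t|\}$.

\medskip\noindent{\bf Step 1:} The map $Z$.

Cover $K$ by open balls $O_1,\ldots,O_q$ in the domain of $\varrho$. Choose homotopies $\gamma_j:O_j\times[0,1]\to K$ from the constant $o$ to $\varrho$. Choose also continuous functions $\mu_j:\R^k\to[0,1]$, compactly supported in $O_j$, such that at each point of $K$ one of them equals $1$. Define
$$\mu(x,b)=\sum_{j=1}^q\mu_j(x)\psi(b-j),\qquad Z(x,b)=(1-\mu(x,b))\,(1,b).$$
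Put $\gamma(x,b)=\gamma_j(x,\mu(x,b))$ if $x\in\operatorname{supp}\mu_j$ and $|b-j|\leq1/2$, and put $\gamma(x,b)=o$ if $\mu(x,b)=0$. These definitions agree on the overlaps of a finite closed cover, so $\gamma$ is continuous.

If $Z(x,b)=Z(x,b')$ with $b\neq b'$, then $\mu=1$ at both points, and $\gamma$ takes the value $\varrho(x)$ at both. Hence $\gamma(x,b)=\bar\gamma(x,Z(x,b))$ for a continuous map $\bar\gamma$ on the compact set
$$\TC'=\{(x,Z(x,b));\ x\in X,\ b\in J\}.$$
With $z_0=(1,0)=Z(x,0)$, we have $\bar\gamma(x,z_0)=o$ for all $x\in X$. For $x\in K$, we have $(x,0)\in\TC'$ and $\bar\gamma(x,0)=x$.

\medskip\noindent{\bf Step 2:} Local contractions of $\bar\gamma$.

Fix $x\in K$. The curve $Z(x,J)$ is an interval with finitely many points identified, so it is a finite graph. Since $K$ is simply connected, there is a homotopy on this graph from the constant $o$ to $\bar\gamma(x,\cdot)$ that is stationary at $z_0$.

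Extend this homotopy by $o$ on $X\times\{z_0\}\times[0,1]$ and on $\TC'\times\{0\}$, and by $\bar\gamma$ on $\TC'\times\{1\}$. Then extend it to a neighborhood of its domain in $\TC'\times[0,1]$. By compactness, this neighborhood contains all the points whose first coordinate is close enough to $x$.

We thus obtain open sets $O'_1,\ldots,O'_p\subset\inner X$ covering $K$, and continuous maps $h_i(x,z,t)\in K$, defined for $(x,z)\in\TC'$, $x\in O'_i$ and $t\in[0,1]$, with
$$h_i(x,z,0)=h_i(x,z_0,t)=o,\qquad h_i(x,z,1)=\bar\gamma(x,z).$$

\noindent{\bf Step 3:} The maps $W$ and $\Phi$.

Choose continuous functions $\lambda_i:\R^k\to[0,1]$, compactly supported in $O'_i$, such that at each point of $K$ one of them equals $1$. Define
$$\lambda(x,a)=\sum_{i=1}^p\lambda_i(x)\psi(a-i),\qquad W(x,a)=(1-\lambda(x,a))\,(1,a).$$
For $(x,z)\in\TC'$ and $a\in I$, consider the point $h_i(x,z,\lambda(x,a))$ if $x\in\operatorname{supp}\lambda_i$ and $|a-i|\leq1/2$, and the point $o$ if $\lambda(x,a)=0$. As in Step 1, this is a continuous function of $(x,z,a)$. If $W(x,a)=W(x,a')$ with $a\neq a'$, then $\lambda=1$ at both points and both values are $\bar\gamma(x,z)$. So the function descends to a continuous map $\Phi$ on $\TC$.

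Property 1 holds because $\lambda(x,a)=0$ when $a=0$ or $x\in\partial X$, and because $h_i(x,z_0,t)=o$. For property 2, take $a=i$ with $\lambda_i(x)=1$, and $z=0$.
\end{proof}

\subsection{The construction}

We now realize the previous lemma by a cascade. The variable $x$ moves slowly, and a decaying variable $\xi$ serves as a clock. The input loads a value into the stable variable $a$. The point $W(x,a)$ is then recorded in $w$ and, after a pause, the input is allowed to erase $a$. The unstable variables $b$ and $z$ do the same in reverse time.

\begin{proposition}\label{construction}
Let $K$ be as in Lemma \ref{topological}. There is a cascade on $\R^{k+7}$ whose bounded set $\BC$ contains $K\times\{(1,0,\ldots,0)\}$, and a neighborhood of $\BC$ retracts onto this copy of $K$.
\end{proposition}

\begin{proof}
Let $\beta\geq0$ be a continuous function with support in $[0,1]$ and integral $1$. For small $\delta>0$, put $\Gamma=\rme^{4+4/\delta}$. Writing $\tau=-\log\xi$, consider the system
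$$\left\{\begin{array}{l}
\dot x=\delta(v-x)\\[2pt]
\dot\xi=-\xi+\Gamma\max\{0,x_1-2\}\\[2pt]
\dot a=-a+\xi\,\bigl(\beta(4+\tau)+\beta(1+\tau)\bigr)\,v'\\[2pt]
\dot w=-w+\xi\,\beta(3+\tau)\,W(x,a/\xi)\\[2pt]
\dot b=b-\xi^{-1}\bigl(\beta(4-\tau)+\beta(1-\tau)\bigr)\,v''\\[2pt]
\dot z=z-\xi^{-1}\beta(3-\tau)\,Z(x,\xi b)
\end{array}\right.$$
with controls $(v,v',v'')\in[-4,4]^k\times I\times J$. The terms containing $\beta$ vanish unless $|\tau|<4$, and we define them as zero for $\xi\leq0$. This is a cascade.

Along bounded solutions, $|x|\leq4$ and $|\dot x|\leq8\delta$. The variables $a,w,b,z$ are bounded by a constant independent of $\delta$. For $\xi>0$, we use the coordinates
$$\hat a=a/\xi,\qquad \hat w=w/\xi,\qquad \hat b=\xi b,\qquad \hat z=\xi z.$$
On a time interval where $\xi=\rme^{-t}$, the last four equations become
\begin{equation}\label{normalized}
\begin{array}{ll}
\dot{\hat a}=\bigl(\beta(4+t)+\beta(1+t)\bigr)v', & \quad\dot{\hat w}=\beta(3+t)\,W(x,\hat a),\\[3pt]
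\dot{\hat b}=-\bigl(\beta(4-t)+\beta(1-t)\bigr)v'', & \quad\dot{\hat z}=-\beta(3-t)\,Z(x,\hat b).
\end{array}
\end{equation}

\noindent{\bf Step 1:} The retraction.

Among the points with $\xi>0$, $(x,\hat w,\hat z)\in\TC$, $|\hat a|\leq2p$ and $|\hat b|\leq2q$, define three compact sets, and a map $r$ on each of them:
$$\begin{array}{lll}
Q_-: & \tau\in[-2,-1],\ \hat a\in I,\ \hat w=W(x,\hat a), & r=\Phi\bigl(x,W(x,(2+\tau)\hat a),\hat z\bigr);\\[3pt]
Q_0: & \tau\in[-1,1], & r=\Phi(x,\hat w,\hat z);\\[3pt]
Q_+: & \tau\in[1,2],\ \hat b\in J,\ \hat z=Z(x,\hat b), & r=\Phi\bigl(x,\hat w,Z(x,(2-\tau)\hat b)\bigr).
\end{array}$$
The formulas agree on the overlaps, so $r$ is continuous on $Q=Q_-\cup Q_0\cup Q_+$.

Let $V$ be the open set given by $x\in\inner X$ and $\rme^{-2}<\xi<\rme^2$. By property 1 of Lemma \ref{topological}, $r=o$ on $Q\setminus V$. Putting $r=o$ outside $V$, we get a continuous map on the closed set $Q\cup(\R^{k+7}\setminus V)$. We extend it to a map $r:O\to K$ on an open neighborhood $O$ of that set. Neither $O$ nor $r$ depends on $\delta$. By property 2,
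$$r(x,1,0,\ldots,0)=x,\qquad x\in K.$$

\noindent{\bf Step 2:} If $\delta$ is small, then $\BC\subset O$.

It is enough to consider a bounded solution that lies in $V$ at some time $t_0$. Shift time so that $t_0=\tau(t_0)\in(-2,2)$. Since $|\dot x|\leq8\delta$, we have $x_1\leq2$, and hence $\xi=\rme^{-t}$, for $|t|\leq T_\delta:=1/(8\delta)-2$. Thus (\ref{normalized}) holds on this interval. The values of $\hat a,\hat w$ at $-T_\delta$, and of $\hat b,\hat z$ at $T_\delta$, are at most a constant times $\rme^{-T_\delta}$. Put
$$a^*=\int_{-4}^{-3}\beta(4+t)v'(t)\,dt\in I,\qquad b^*=\int_3^4\beta(4-t)v''(t)\,dt\in J.$$
Integrate the first line of (\ref{normalized}) forward and the second line backward. Up to errors that tend to $0$ with $\delta$, uniformly over all such solutions, we obtain
$$\begin{array}{lll}
\hat a=a^*\mbox{ on }[-3,-1], & \quad\hat w=W(x(t_0),a^*)\mbox{ on }[-2,2], & \quad|\hat a(t_0)|\leq2p,\\[3pt]
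\hat b=b^*\mbox{ on }[1,3], & \quad\hat z=Z(x(t_0),b^*)\mbox{ on }[-2,2], & \quad|\hat b(t_0)|\leq2q.
\end{array}$$
Here we used that $x$ varies by at most $64\delta$ on $[-4,4]$, and that $W$ and $Z$ are uniformly continuous on compact sets. Therefore the distance from the state at time $t_0$ to the compact set $Q\subset O$ tends uniformly to $0$. We fix $\delta$ so small that $\BC\subset O$.

\medskip\noindent{\bf Step 3:} For $x^*\in K$, the point $(x^*,1,0,\ldots,0)$ belongs to $\BC$.

Let $x$ rest at $(3,0,\ldots,0)$ for $t\leq0$, move with constant velocity to $x^*$ during $[0,4/\delta]$, and rest there afterwards. This is admissible, since $|v|=|x+\dot x/\delta|\leq4$. The bounded solution has $\xi=\Gamma$ for $t\leq0$, and $\xi\geq\Gamma\rme^{-t}\geq\rme^4$ on $[0,4/\delta]$. After that, $\dot\xi=-\xi$.

Shift time so that $\xi=\rme^{-t}$ and $x=x^*$ for $t\geq-4$, while $\xi\geq\rme^4$ for $t\leq-4$. Then $a$ and $w$ vanish for $t\leq-4$, and $b$ and $z$ vanish for $t\geq4$. Choose $a^*\in I$ and $b^*\in J$ with $W(x^*,a^*)=Z(x^*,b^*)=0$. Take $v'=a^*$ on $[-4,-3]$ and $v'=-a^*$ on $[-1,0]$. Likewise, take $v''=b^*$ on $[3,4]$ and $v''=-b^*$ on $[0,1]$. By (\ref{normalized}), all of $a,w,b,z$ vanish at time $0$, concluding the proof.
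\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $K\subset\R^k$ be a compact, simply connected polyhedron. There is a one-input LCS satisfying the LARC on a homogeneous space $M\simeq\R^{k+8}$ of a nilpotent Lie group, with the following properties:
\begin{enumerate}
\item It has a unique control set $D$ with nonempty interior, and $D$ is bounded;
\item The interior of $D$ contains an affine copy of $K$, and each of the sets $\inner D$, $D$ and $\overline D$ retracts onto this copy.
\end{enumerate}
Conversely, let $D$ be a control set with nonempty interior of a LCS that satisfies the LARC on a simply connected homogeneous space of a connected solvable Lie group, with any number of inputs. Then every retract of $\inner D$ is simply connected.
\end{theorem}

\begin{proof}
After rescaling, $K\subset(-1,1)^k$. Apply Proposition \ref{reduction} to the cascade and the neighborhood $O$ given by Proposition \ref{construction}. By Lemma \ref{polynomial}, the resulting system is a LCS of the stated kind. Its control set satisfies
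$$\{0\}\times K\times\{(1,0,\ldots,0)\}\subset\inner D\subset\overline D\subset[-1,1]\times O,$$
and $(\zeta,y)\mapsto(0,r(y),1,0,\ldots,0)$ is the required retraction. For the converse, $\inner D$ is path connected by Lemma \ref{return} and has trivial fundamental group by Theorem \ref{pi1}. Both properties pass to retracts.
\end{proof}

\begin{remark}
It follows that any finitely generated abelian group occurs as a direct summand of $H_j(\inner D;\mathbb Z)$, for any prescribed $j\geq2$. The sphere $S^2$ gives a noncontractible control set in $\R^{11}$. The theorem prescribes a retract of the control set, not its whole homotopy type, and we do not claim that the dimension $k+8$ is optimal.
\end{remark}

\begin{remark}
Suppose that $K$ is not contractible, and let $x_0\in\inner D$. The set $\OC^-(x_0)$ contains $K$, and it is contractible by Proposition \ref{orbits}. Nevertheless, no locally Lipschitz feedback with values in $[-1,1]$ can make $x_0$ asymptotically stable with $K$ in its domain of attraction. Indeed, the last assertion of Lemma \ref{return} also holds for measurable controls, whose transition maps lie in $\overline S$. The closed-loop flow would therefore deform $K$ into a small ball about $x_0$ without leaving $\inner D$. Composing with the retraction would then contract $K$.
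\end{remark}

\end{document}
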